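# Near-Optimal Communication in Byzantine-Robust Federated Learning for Every Availability Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning must often cope with Byzantine clients and intermittent availability at once. The recent method RaP does so with a trusted trial function on the server. It is claimed to need $O(M^2C^{-1}\Delta L(\sigma^2+\delta_2)/(q_{\min}\varepsilon^4))$ device communications in the smooth convex regime. We show that its stated hypotheses give a sharp dichotomy: above an explicit accuracy no communication is needed, and below it no guarantee is possible. When the honest objectives are convex and their average is smooth, we go below this threshold with $\tilde O(Q(\delta_2+\zeta)/\varepsilon^2)$ communications. Here $\delta_2$ is the heterogeneity, $\zeta$ is the error of the trial function, and $Q\le1/q_{\min}$ is an explicit function of the availabilities. The bound does not depend on $M$, $C$ or $\sigma$, and it is polylogarithmic in $\Delta L$. It holds to within a logarithmic factor of the Byzantine error floor. By auditing client answers for monotonicity we reach the floor up to a constant, at the same cost over private channels and with polylogarithmically many extra messages per client otherwise. We prove a nearly matching lower bound for every availability profile.

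## 1 Introduction

In federated learning (FL), a server trains a model on data that remain with $M$ clients. An unknown set $\mathcal B$ of $B=\beta M$ clients is Byzantine and may send anything. The remaining $G$ clients form the honest set $\mathcal G$, and the objective is

$$f(x)=\frac1G\sum_{m\in\mathcal G}f_m(x),\qquad x\in\mathbb R^d. \tag{1}$$

An output $\hat x$ is *$\varepsilon$-accurate* if $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

Communication is scarce, and client $m$ answers a request only with probability $q_m$. RaP (Anonymous, 2027) treats this setting with a server-side trial function $\hat f$, with $C$ selected clients per round, and with periodic uploads from all clients. The leading term of its communication bound (Theorem 3.5 there) is

$$\frac{M^2}{C}\cdot\frac{\Delta L}{\varepsilon^2}\cdot\frac{\sigma^2+\delta_2}{\varepsilon^2}\cdot\frac1{q_{\min}}. \tag{2}$$

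Here $L$ is the smoothness constant, $\Delta$ is the initial gap, $\sigma^2$ is the gradient variance, and $q_{\min}=\min_{m\in\mathcal G}q_m$.

We show that the first two factors can be removed, up to logarithms, and we identify the correct form of the last. Our method runs stochastic gradient descent on balls of halving radius. Since the gradient of a convex function is monotone, the average gradient barely grows from one ball to the next. Attackers could add a new bias on each ball. We prevent this by forcing their answers to be monotone too, even though each of them is observed only rarely.

**Our contributions.**

- We determine what RaP's hypotheses allow (Proposition 3.6). Any guarantee that uses communication nontrivially needs an assumption on $f$ itself.
- For convex clients we replace (2) by $\tilde O(Q(\delta_2+\zeta)/\varepsilon^2)$, down to squared accuracy $O(\beta^2(\delta_2+\zeta))$ (Theorem 3.7). Without convexity we still remove the factor $M^2/C$. Relative heterogeneity may be any $\delta_1<1$, whereas RaP requires $\delta_1\le1/6$.
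- We show that the convex rate and the availability factor $Q$ are nearly optimal (Theorem 3.8).

## 2 Related Work

**Robust aggregation.** Zeno (Xie et al., 2019), FLTrust (Cao et al., 2020) and Bant (Molodtsov et al., 2026) validate updates on trusted data. Bant's squared error floor has order $\delta_2+\zeta$ however few the attackers are. Alistarh et al. (2018) filter clients by their histories. Shi et al. (2025) obtain optimal rates for methods based on robust aggregators. Gaucher et al. (2026) accelerate such methods using a server proxy with a similar Hessian. These last two works poll every client in each round, and their round counts are polynomial in a condition number.

**Byzantine robustness under partial participation.** Besides RaP, the closest works are Malinovsky et al. (2024), Allouah et al. (2024) and Otsuka et al. (2026). They use no trial function and allow nonconvex losses. Their bounds are polynomial in $L$ and do not adapt to unequal availabilities.

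**Tools we borrow.** Without attackers, rates $\tilde O(\varepsilon^{-2})$ for the gradient norm follow from recursive regularization (Allen-Zhu, 2018; Davis & Drusvyatskiy, 2018; Foster et al., 2019). Our halving balls are a variant of that idea. Cutkosky et al. (2023) control average gradients by regret on a ball, and Lan (2016) separates the oracle costs of two parts of an objective. We also use multilevel sampling (Blanchet & Glynn, 2015), which Dorfman et al. (2024) brought to Byzantine learning, and the monotone extension argument of Debrunner & Flor (1964). To our knowledge, the analysis of monotonicity audits under client sampling and the availability factor $Q$ are new.

## 3 Methodology

### 3.1 Algorithm Design

A *device communication* is one request for an upload from one client, counted even if it fails. As in RaP, broadcasts and local computation are free. We also consider *strict accounting*, in which a request can return only one stochastic gradient.

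The server chooses whom to ask. These requests replace RaP's uploads from all clients. We need no uploads from an external selector, so the guarantees do not depend on the selection strategy.

Number the clients so that $0<q_1\le\dots\le q_M$. With the constants of Section 3.2, let $R\ge0$ be the unique solution of

$$R=\sqrt\zeta+\sqrt{\delta_1R^2+\delta_2},$$

and put

$$\Lambda=\frac{8R}{1-\sqrt{\delta_1}},\qquad b=\frac\varepsilon{200},\qquad\theta=\frac b\Lambda,\qquad K=1+\Big\lceil\log_2\Big(1+\frac{\Delta L}{b^2}\Big)\Big\rceil .$$

For fixed $\delta_1<1$ we have $\Lambda^2=\Theta(\delta_2+\zeta)$. The parameters $\eta,\ell,A,P$ are set in Appendix A.1.

**Retraction.** For $0\le k\le K$, the server can compute

$$X_k(z)\in\arg\min_x\big\{\hat f(x)+(2+k/K)R\,\|x-z\|\big\}$$

on its own. This point lies in $W=\{x:\|\nabla\hat f(x)\|\le3R\}$, where honest gradients have norm at most $\Lambda$.

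**Queries.** To query client $m$ at $x\in W$, the server draws a level $l$. It takes the value $i$ with probability $4^{-i}$ for $1\le i\le\ell$, and the value $0$ otherwise. Let $Y_i$ be an estimate of $\nabla f_m(x)$ that has norm at most $\Lambda$ and, with high probability, error at most $2^{-i}\eta$. An honest client returns $y=Y_0$ and $y^+=Y_l-Y_{l-1}$, with $y^+=0$ if $l=0$.

The server tries $\tilde O(1/q_m)$ times and treats a missing answer as zero. It clips $y$ to norm $\Lambda$ and $y^+$ to norm $3\cdot2^{-l}\eta\,\mathbf 1[l\ge1]$. The *value* of the query is $\omega_m(y+4^ly^+)$, with $\omega_m$ defined below.

**Monotonicity audit.** An audited query belongs to a transcript of earlier pairs $(x_i,y_i)$. Before using and recording $y$, the server projects it onto

$$\big\{v:\ \|v\|\le\Lambda,\ \ \langle v-y_i,x-x_i\rangle\ge-2\eta\|x-x_i\|\ \text{ for all }i\big\}. \tag{3}$$

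**Samplers.** Only the clients in $S=\{m:m>\theta M\}$ are contacted. Given rates $\nu_m$ on $S$, put

$$n=\Big\lceil\sum_m\nu_m\Big\rceil,\qquad\pi_m=\frac{\nu_m}{\sum_j\nu_j},\qquad\omega_m=\frac1{M\pi_m}.$$

- *Plain* uses $\nu_m=Am/M^2$. It returns the value of an unaudited query to a client drawn from $\pi$.
- *Committee* uses the same rates. At the start of a run it fills $N=300K^2n$ seats with independent clients drawn from $\pi$, and it keeps one transcript per seat. At each step it makes audited queries to a uniformly random set of $PN/n$ seats. After they answer, it picks one of these seats uniformly. It returns that seat's value if the seat has never been picked before, and calls Plain otherwise.
- *Census* uses $\nu_m=Am/M^2+P$ and keeps one transcript per client. It returns the value of an audited query to a client drawn from $\pi$.

In Committee, the discarded answers bind the Byzantine seats to monotone behaviour. Each honest seat is used at most once, so it remains a fresh sample.

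**Algorithm 1: Audit-SGD, one run**

1. Set $c\leftarrow X_0(x^0)$ and empty all transcripts.
2. For $k=1,\dots,K$:
   - Set $r\leftarrow2^{1-k}\Delta/b$, $\gamma\leftarrow rK/(nb)$ and $z_1\leftarrow c$.
   - For $t=1,\dots,n$: set $x_t\leftarrow X_k(z_t)$ and obtain $g_t$ from the sampler at $x_t$. Let $z_{t+1}$ be the projection of $z_t-\gamma g_t$ onto the ball of radius $r$ around $c$.
   - Set $c\leftarrow\frac1n\sum_tx_t$.
3. Return the point $x_t$ of the last epoch with the smallest $\|z_t-x_t\|$.

The server makes $O(\log(1/\theta))$ runs and keeps the output with the smallest estimated gradient.

### 3.2 Theoretical Analysis

Write $f_0$ for the server's population objective.

**Assumption 3.1.** $\hat f$ is convex, differentiable and bounded below, and $\|\nabla\hat f-\nabla f_0\|^2\le\zeta$ everywhere.

**Assumption 3.2.** There is $\delta_1<1$ such that, for all $m\in\mathcal G\cup\{0\}$ and all $x$,
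$$\|\nabla f_m(x)-\nabla f(x)\|^2\le\delta_1\|\nabla f(x)\|^2+\delta_2 .$$

**Assumption 3.3.** Honest stochastic gradients are independent and unbiased, with variance at most $\sigma^2$. Requests to an honest client $m$ succeed independently with the known probability $q_m$.

RaP's analysis uses all three, with $\zeta$ equal to its trial-function error. Its constants $L$ and $\Delta$ refer to $\hat f$. Ours refer to $f$.

**Assumption 3.4.** $f$ is $L$-smooth and $f(x^0)-\inf f\le\Delta$.

**Assumption 3.5.** Every honest $f_m$ is convex.

By default the attackers know all objectives and see everything except future random draws. Channels are *private* if the attackers learn nothing about the server's exchanges with honest clients, including whom it contacts, beyond what the iterates reveal.

#### 3.2.1 Convergence Result

We first explain why some assumption on $f$ is necessary.

**Proposition 3.6.** *Under Assumptions 3.1–3.3, every accuracy $\varepsilon>R$ is attainable with no communication, for any $\beta<1$. These assumptions also admit an instance with $\hat f=0$ and $\|\nabla f\|\equiv R$.*

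In particular, RaP's Theorem 3.5 cannot hold as stated when $\varepsilon^2<\delta_2$. A term $3\gamma\delta_2/2$ is lost in the last display of the proof of its Theorem F.5.

For the remaining range $\varepsilon\le R$, define

$$Q(\theta)=\max_{m>\theta M}\frac{(m/M)^2}{q_m}.$$

**Theorem 3.7.** *Let Assumptions 3.1–3.5 hold and let $400\beta\Lambda\le\varepsilon\le R$. Audit-SGD is $\varepsilon$-accurate with the following expected numbers of device communications.*

| Sampler | Further condition | Communications |
|---|---|---|
| Plain | $\varepsilon\ge200K\beta\Lambda$ | $\tilde O\big(Q(\theta)\Lambda^2/\varepsilon^2\big)$ |
| Committee | private channels | $\tilde O\big(Q(\theta)\Lambda^2/\varepsilon^2\big)$ |
| Census | none | $\tilde O\big(Q(\theta)\Lambda^2/\varepsilon^2+\sum_{m\in S}1/q_m\big)$ |

*Without Assumption 3.5, and with no further condition, a gradient method built on Plain needs $\tilde O\big((1+\Delta L/\varepsilon^2)\,Q(\theta)\Lambda^2/\varepsilon^2\big)$ communications. Under strict accounting, each bound is multiplied by $1+\sigma^2/\Lambda^2$.*

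The notation $\tilde O$ hides powers of $K$ and $\log(\Lambda/\varepsilon)$. It also hides powers of $\log M$ for Census, and of $\log(2+\sigma/\varepsilon)$ under strict accounting.

Since $\theta M\ge B$, we always have $Q(\theta)\le1/q_{\min}$. The gap can be large: for $q_m=(m/M)^2$ and $B=0$, we have $Q=1$ and $1/q_{\min}=M^2$.

To compare with (2), take $\zeta=O(\delta_2)$ and $\delta_1\le1/6$. Even under strict accounting, the first two rows save a factor of at least $(M^2/C)\,\Delta L/\varepsilon^2$, up to logarithms.

For the lower bound, consider randomized methods whose number of broadcast points is bounded independently of $d$. An upload may be any function of the sender's values and gradients at those points. This includes accumulated gradients such as RaP's.

**Theorem 3.8.** *Let $\delta_1=\zeta=0$, $\theta'=8\varepsilon/\sqrt{\delta_2}<1$ and $\Delta L\ge\delta_2^2/\varepsilon^2$. Fix any $M$ and any $q_1\le\dots\le q_M$. Suppose a method is $\varepsilon$-accurate on all instances of Assumptions 3.1–3.5, in all dimensions.*

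1. *Even for $B=0$, it needs $Q(\theta')\delta_2/(256\varepsilon^2)$ expected communications on some instance.*
2. *Under strict accounting, it also needs $Q(\theta')\sigma^2/(16\varepsilon^2)$.*
3. *If it tolerates $\beta M$ attackers, then $\varepsilon\ge\beta\sqrt{\delta_2}/2$.*

So for $\zeta=O(\delta_2)$, fixed $\delta_1<1$ and large $\Delta L$, the first two rows of Theorem 3.7 are optimal up to logarithms and a constant rescaling of $\varepsilon$. Committee and Census reach the optimal error floor up to a constant.

## 4 Conclusion and Future Work

With a trial function and convex clients, the communication cost of robust training is governed by heterogeneity and by the availability factor $Q$.

Our constants and logarithmic powers are large, and we make no empirical claim. The range of Theorem 3.7 is nonempty only when $\beta$ is below a small constant. For larger $\beta$, the server alone already reaches accuracy $O(\beta\Lambda)$ by Proposition 3.6. We do not know whether the additive term for Census is necessary against fully informed attackers, and we do not claim that the nonconvex bound is optimal.

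## References

- D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. *NeurIPS*, 2018.
- Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.
- Y. Allouah et al. Byzantine-robust federated learning: Impact of client subsampling and local updates. *ICML*, 2024.
- Anonymous. Byzantine-robust federated learning across selection strategies and partial-participation regimes. Submitted to *ICLR*, 2027.
- J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *WSC*, 2015.
- X. Cao, M. Fang, J. Liu, N. Gong. FLTrust. arXiv:2012.13995, 2020.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- D. Davis, D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv preprint, 2018.
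- H. Debrunner, P. Flor. Ein Erweiterungssatz für monotone Mengen. *Archiv der Mathematik*, 1964.
- J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.
- R. Dorfman, N. Yehya, K. Levy. Dynamic Byzantine-robust learning. *ICML*, 2024.
- D. Foster et al. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
- R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness. arXiv:2602.03329, 2026.
- S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.
- G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 2016.
- G. Malinovsky, P. Richtárik, S. Horváth, E. Gorbunov. Byzantine robustness and partial participation can be achieved at once. *NeurIPS*, 2024.
- G. Molodtsov et al. Bant: Byzantine antidote via trial function and trust scores. *AAAI*, 2026.
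- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- K. Otsuka, Y. Takezawa, M. Yamada. Delayed momentum aggregation. *ICML*, 2026.
- Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
- C. Xie, S. Koyejo, I. Gupta. Zeno. *ICML*, 2019.

## A Theoretical Analysis

### A.1 Notation

Set

$$\tau=\frac bK,\qquad J=55K,\qquad\xi=\frac1{24JK},\qquad\eta=\xi\Lambda,\qquad P=\frac{300K}{\xi^2}.$$

Let $\ell$ be the least positive integer with $2^{-\ell}\eta\le\tau$, and let $A=P\ell\ln(3/\theta)\Lambda^2/\tau^2$. Note that $P\ge10^8K$ and $n\ge A/4\ge P$. The hypothesis of Theorem 3.7 reads $\beta\le\theta/2$ and $b\le R/200$.

Put
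$$F=\frac1M\sum_{m\in S\cap\mathcal G}f_m,\qquad V=\sum_{m\in S}\pi_m\omega_m^2 .$$
We have $\nu_m\le n\pi_m\le2\nu_m$ and $\sum_{m\in S}1/m\le\ln(3/\theta)$. Therefore

$$\ell V\Lambda^2\le n\tau^2/P. \tag{4}$$

$\mathbb E_t$ denotes expectation given the history before step $t$. For Committee, this history includes the Byzantine seats and their occupants. It omits the occupants and messages of honest seats that have not yet been picked.

### A.2 General Inequalities and Lemmas

**Proposition A.1.** *Under Assumptions 3.1 and 3.2, the following hold.*

1. *Everywhere, $\|\nabla f\|\le R+\|\nabla\hat f\|/(1-\sqrt{\delta_1})$ and $2\langle\nabla f,\nabla\hat f\rangle\ge\|\nabla\hat f\|^2-R^2$.*
2. *On $W$, the gradients of $f$ and of all honest $f_m$ have norm at most $\Lambda$. If $\beta\le\theta$, then also $\|\nabla F-\nabla f\|\le2b$.*
3. *The point $x=X_k(z)$ lies in $W$, and $\langle\nabla f(x),z-x\rangle\ge\frac34R\|z-x\|$.*
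4. *If $u$ is a value of $X_{k-1}$, then $\|z-X_k(z)\|\le6K\|z-u\|$.*

*Proof.* The function $\psi(s)=\sqrt\zeta+\sqrt{\delta_1s^2+\delta_2}$ is nondecreasing, is $\sqrt{\delta_1}$-Lipschitz, and fixes $R$. Hence
$$\psi(s)\le R+\sqrt{\delta_1}(s-R)_+\le\max\{R,s\}.$$
With $s=\|\nabla f\|$, both $\|\nabla\hat f-\nabla f\|$ and $\|\nabla f_m-\nabla f\|$ are at most $\psi(s)$.

The inequality $s\le\|\nabla\hat f\|+\psi(s)$ gives the first claim of part 1. Expanding $\|\nabla\hat f-\nabla f\|^2\le R^2+s^2$ gives the second.

On $W$ we get $\max\{R,s\}\le\Lambda/2$, which bounds the gradients. The identity $f-F=\beta f+\frac1M\sum_{m\in\mathcal G\setminus S}f_m$ then completes part 2.

Let $\kappa_k=(2+k/K)R$. The minimizer $x=X_k(z)$ exists because $\hat f$ is bounded below. It satisfies $\|\nabla\hat f(x)\|\le\kappa_k$, and $\nabla\hat f(x)=\kappa_k(z-x)/\|z-x\|$ whenever $x\ne z$. Part 3 now follows from part 1, since $(\kappa_k^2-R^2)/(2\kappa_k)\ge\frac34R$.

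Finally, convexity of $\hat f$ gives
$$0\le\langle\nabla\hat f(x)-\nabla\hat f(u),x-u\rangle\le(\kappa_k+\kappa_{k-1})\|z-u\|-(\kappa_k-\kappa_{k-1})\|z-x\|,$$
which proves part 4. ∎

*Proof of Proposition 3.6.* A differentiable function that is bounded below has points of arbitrarily small gradient. The server finds such a point for $\hat f$ and applies part 1 above.

For the second claim, take $d=1$, $\hat f=0$, $f_0(x)=\sqrt\zeta\,x$ and $f_m(x)=Rx$. If the server is counted among $G\ge2$ honest clients, give the others $f+(f-f_0)/(G-1)$, where $f(x)=Rx$. ∎

**Proposition A.2.** *The set (3) is never empty.*

*Proof.* This is clear for an empty transcript. Otherwise, any two recorded pairs satisfy the inequality in (3). Put
$$\Gamma_{ij}=\langle y_j-y_i,x-x_i\rangle+2\eta\|x-x_i\|.$$
Then
$$\Gamma_{ij}+\Gamma_{ji}\ge\langle y_j-y_i,x_j-x_i\rangle+2\eta\|x_j-x_i\|\ge0.$$
So $p^\top\Gamma p\ge0$ for every probability vector $p$. By the minimax theorem, some probability vector $p$ has $\Gamma p\ge0$ entrywise. The vector $\sum_jp_jy_j$ then lies in (3). ∎

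The next device is due to Nemirovski & Yudin (1983).

**Proposition A.3.** *Suppose each of $k$ vectors lies within $\rho$ of a target with probability at least $0.9$, given the preceding ones. One can select among them a vector that lies within $3\rho$ of the target with probability at least $1-e^{-k/4}$.*

*Proof.* By the Azuma–Hoeffding inequality, with this probability a strict majority lies within $\rho$ of the target. Select the vector around which the smallest ball contains a strict majority. That ball has radius at most $2\rho$, and the two majorities intersect. ∎

An honest client obtains $Y_i$ by applying Proposition A.3 to means of $O(1+4^i\sigma^2/\eta^2)$ stochastic gradients and clipping the result to norm $\Lambda$. Averaged over the level, a query uses $\tilde O(1+\sigma^2/\Lambda^2)$ stochastic gradients.

**The ideal process.** The number of queries has a deterministic bound. At logarithmic cost, we can therefore make all honest estimates accurate and all honest messages arrive, except with total probability $\theta^2$.

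We analyze the *ideal process*, in which honest messages always arrive and inaccurate estimates are replaced by exact gradients. It agrees with the real process except with probability $\theta^2$. In the ideal process clipping never changes an honest answer, and under Assumption 3.5 neither does the audit.

**Proposition A.4.** *Under the conditions of Theorem 3.7, each sampler has vectors $h_t$ with the following properties at every step of a run, with probability at least $0.97$.*

- **(S1)** $\|\mathbb E_t[g_t-h_t]-\nabla F(x_t)\|\le3\tau$.
- **(S2)** *$\mathbb E_t\|g_t\|^2$ and $\mathbb E_t\|g_t-h_t\|^2$ are at most $n\tau^2/(100K)$.*
- **(S3)** *$h_t=n\sum_i\lambda_iw_t^iy_t^i$, where $i$ ranges over audited transcripts. The $\lambda_i\ge0$ are fixed at the start of the run and $\sum_i\lambda_i\le\theta$. The weight $w_t^i\ge0$ vanishes unless $(x_t,y_t^i)$ is recorded in transcript $i$. Moreover, $\mathbb E_tw_t^i=1/n$ and $\mathbb E_t(w_t^i)^2\le1/(nP)$.*

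*Proof.* For any client, clipping gives
$$\mathbb E\,4^l\|y^+\|\le3\eta,\qquad\mathbb E(\Lambda+4^l\|y^+\|)^2\le20\ell\Lambda^2 .$$
For an honest client the levels telescope, so $\mathbb E[y+4^ly^+]=\mathbb EY_\ell$. Thus honest clients contribute to the mean of a query drawn from $\pi$ a vector $\mu(x)$ with
$$\|\mu(x)-\nabla F(x)\|\le\tau,\qquad\|\mu(x)\|\le\Lambda .$$
We also use $3\theta\eta=3\xi b\le\tau$.

*Plain.* Take $h_t=0$. The Byzantine clients contribute at most $\beta\Lambda+3\beta\eta\le2\tau$ to the mean. The second moment is at most $20\ell V\Lambda^2$, so (4) gives (S2).

*Census.* Let $m_t$ be the client drawn. Take $h_t=\omega_{m_t}y$ if $m_t$ is Byzantine, and $h_t=0$ otherwise. Then (S3) holds with $\lambda_m=1/M$ and $w_t^m=\mathbf 1[m_t=m]/(n\pi_m)$ for $m\in\mathcal B\cap S$, because $n\pi_m\ge P$. Only the Byzantine corrections $y^+$ remain in $g_t-h_t$, so (S1) and (S2) follow as for Plain.

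*Committee.* Let $I$ be the set of Byzantine seats, and let $\omega^{(i)}$ be the weight of the occupant of seat $i$. For $i\in I$ put
$$\lambda_i=\omega^{(i)}/N,\qquad w_t^i=\mathbf 1[i\text{ is queried at step }t]/P.$$
Define $h_t$ by the formula in (S3). The weights $w_t^i$ have the required moments.

Call a seat *old* once it has been picked. There are at most $Kn$ old seats, and the sequence of picks is independent of the occupants. Also $\pi(\mathcal G)\ge1-4\beta\ge\frac12$. The following hold throughout the run.

- $\sum_{i\in I}\lambda_i\le\theta$, except with probability $4/P$. This is Chebyshev's inequality, as the sum has mean at most $\theta/2$ and variance at most $V/N\le\theta^2/P$.
- $\frac1N\sum_{i\in I}(\omega^{(i)})^2\le100V$, except with probability $0.01$, by Markov's inequality.
- $\Lambda\sum_{\text{old }i\in I}\lambda_i\le\tau/3$, except with probability $0.01$. The final value of this sum has mean at most $bKn/N=\tau/300$.
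- $\big|\frac1N\sum_{i\text{ not old}}\big(\mathbf 1[i\notin I]/\pi(\mathcal G)-1\big)\big|\le\tau/(3\Lambda)$, except with probability $36/P$. This is Kolmogorov's maximal inequality. The index sets are nested, and the terms are independent and centred with variance at most one.

Suppose these four bounds hold before step $t$. The picked seat is uniform, and we split $\mathbb E_tg_t$ according to its type.

- By privacy, the occupant of a new honest seat still has law $\pi(\cdot\mid\mathcal G)$. Its value has mean $\mu(x_t)/\pi(\mathcal G)$.
- An old seat triggers Plain. The resulting mean is $\mu(x_t)$ plus a Byzantine term of norm at most $b$.
- The pick is made after the answers. So the $y$-parts of new Byzantine seats contribute $\mathbb E_th_t$, up to the share of the old seats, which is at most $\tau/3$. Their corrections contribute at most $3\theta\eta\le\tau$.

The total coefficient of $\mu(x_t)$ is within $\tau/(3\Lambda)$ of one. The Byzantine terms from Plain add at most $bKn/N\le\tau/3$. Together with $\|\mu-\nabla F\|\le\tau$, this proves (S1).

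Finally, $\mathbb E_t\|g_t\|^2\le103V\cdot20\ell\Lambda^2$, and Jensen's inequality gives $\mathbb E_t\|h_t\|^2\le100V\Lambda^2$. Hence (4) gives (S2). ∎

### A.3 Proof of Convergence of Algorithm 1

**Proposition A.5.** *Under the conditions of Theorem 3.7, a run of the ideal process returns $\hat x$ with $\|\nabla f(\hat x)\|\le56b$ with probability at least $0.9$, given all earlier runs.*

*Proof.* Fix an epoch with centre $c$ and radius $r$. A bar denotes the average over $t=1,\dots,n$. Put
$$d_t=z_t-x_t,\qquad D=\overline{\|d_t\|},\qquad a_t=\nabla F(x_t)+h_t,\qquad e_t=g_t-a_t-\mathbb E_t[g_t-a_t].$$
Call the epoch *confined* if $\|d_t\|\le(J-1)r$ for all $t$. In that case $\|x_t-c\|\le Jr$. Define
$$\phi_t=\Big(1,\ \frac{x_t-c}{Jr},\ \frac{\|d_t\|}{Jr}\Big)\mathbf 1\big[\|d_t\|\le(J-1)r\big],\qquad\Xi_i=\Big\|\sum_t\big(w_t^i-\tfrac1n\big)\phi_t\Big\|.$$

*Step 1: a good event.* Consider the four inequalities

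$$\overline{\|g_t\|^2}\le n\tau^2,\qquad\|\bar e\|\le\tau,\qquad\big|\overline{\langle e_t,z_t-c\rangle}\big|\le r\tau,\qquad\sum_i\lambda_i\Xi_i^2\le\theta\xi^2. \tag{5}$$

Whether (S1)–(S3) hold at step $t$ is determined before that step, so we may stop all sums at the first violation. Martingale increments are orthogonal. In particular $\mathbb E\,\Xi_i^2\le3/P$, because $\phi_t$ is predictable and $\|\phi_t\|^2\le3$.

By (S2) and Markov's inequality, each stopped inequality in (5) fails with probability at most $1/(100K)$. So with probability at least $0.93$, both (S1)–(S3) and (5) hold in all epochs. The rest of the proof is deterministic on this event.

*Step 2: one confined epoch.* For every $u$ with $\|u-c\|\le r$, the regret bound of projected gradient descent gives
$$\overline{\langle g_t,z_t-u\rangle}\le\frac{r^2}{2\gamma n}+\frac\gamma2\,\overline{\|g_t\|^2}\le r\tau .$$
Replacing $g_t$ by $a_t$ costs at most $6r\tau$ by (S1) and $2r\tau$ by (5). Maximizing over $u$ yields

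$$\overline{\langle a_t,z_t-c\rangle}\le r(9\tau-\|\bar a\|). \tag{6}$$

In a confined epoch, $\sum_tw_t^i\le1+\Xi_i$ and $\sum_tw_t^i\|d_t\|\le D+Jr\,\Xi_i$. By Cauchy–Schwarz, $\sum_i\lambda_i\Xi_i\le\theta\xi$. Combining these with $\|\nabla F-\nabla f\|\le2b$ gives

$$\overline{\|a_t-\nabla f(x_t)\|}\le4b,\qquad\overline{\|a_t-\nabla f(x_t)\|\,\|d_t\|}\le3bD+r\tau. \tag{7}$$

By Proposition A.1(3), it follows that $\overline{\langle a_t,d_t\rangle}\ge\frac R2D-r\tau$. Subtracting this from (6),

$$\overline{\langle a_t,x_t-c\rangle}\le r(10\tau-\|\bar a\|)-\tfrac R2D. \tag{8}$$

*Step 3: two consecutive epochs.* Primes refer to the next epoch, so $r'=r/2$ and $c'=\bar x$. Suppose both epochs are confined and $D\le r$. We claim that

$$\overline{\langle a_t,x_t-\bar x'\rangle}+\overline{\langle a_t',x_t'-\bar x\rangle}\ge-r\tau. \tag{9}$$

The part coming from $\nabla F$ is the average of $\langle\nabla F(x_t)-\nabla F(x_s'),x_t-x_s'\rangle$ over all pairs $(t,s)$. It is nonnegative because $F$ is convex.

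Now fix a transcript $i$ and drop its index. Since $\|c'-c\|\le2r$, we have $\|x_t-x_s'\|\le2Jr$. Sum the audit inequalities with weights $w_tw_s'$:
$$\sum_tw_t\Big\langle y_t,\sum_sw_s'(x_t-x_s')\Big\rangle+\sum_sw_s'\Big\langle y_s',\sum_tw_t(x_s'-x_t)\Big\rangle\ge-4\eta Jr(1+\Xi)(1+\Xi').$$
By the definition of $\Xi'$,
$$\Big\|\sum_sw_s'(x_t-x_s')-(x_t-\bar x')\Big\|\le\big(\|x_t-c'\|+Jr'\big)\Xi'\le2Jr\,\Xi' .$$
In the same way, the other inner sum is within $2Jr\,\Xi$ of $x_s'-\bar x$. Therefore
$$\sum_tw_t\langle y_t,x_t-\bar x'\rangle+\sum_sw_s'\langle y_s',x_s'-\bar x\rangle\ge-2Jr\big[2\eta(1+\Xi)(1+\Xi')+\Lambda(\Xi+\Xi'+2\Xi\Xi')\big].$$
Multiply by $\lambda_i$ and sum over $i$. The left side becomes the part of (9) coming from $h$. By (5) and Cauchy–Schwarz, the right side is at least $-2Jr\theta(8\eta+4\Lambda\xi)=-r\tau$. This proves (9).

*Step 4: induction.* We show that epoch $k$ is confined and satisfies

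$$\|\bar a\|+\frac{RD}{4r}\le16b+32(k-1)\tau. \tag{10}$$

The right side is at most $48b\le R/4$, so (10) implies $\|\bar a\|\le R/4$ and $D\le r$.

The first epoch is confined by Proposition A.1(4) with $u=c$. Convexity and Proposition A.1(3) give $f(c)\le f(x^0)$. Hence
$$\langle\nabla f(x_t),x_t-c\rangle\ge f(x_t)-f(c)\ge-\Delta=-br .$$
By (7), the left side of (8) is then at least $-5br-3bD-r\tau$. This gives (10) for $k=1$.

Assume the claim for epoch $k$. The point $u=x_t$ with the smallest $\|d_t\|$ is within $2r$ of $c$, and so is $c'$. Every $z_s'$ is therefore within $9r'$ of $u$. Proposition A.1(4) gives $\|d_s'\|\le54Kr'$, so the next epoch is confined.

Insert (8) for both epochs into (9), and use $\|c-\bar x'\|\le r+D+r'+D'$:
$$-r\tau\le10(r+r')\tau+r'\big(\|\bar a\|-\|\bar a'\|\big)+\big(\|\bar a\|-\tfrac R2\big)(D+D').$$
Since $\|\bar a\|\le R/4$, dividing by $r'$ gives $\|\bar a'\|+RD'/(4r')\le\|\bar a\|+32\tau$. This completes the induction.

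In the last epoch, $r\le b/L$ and $\overline{\|x_t-\hat x\|}\le4r$. By smoothness, (7) and (10),
$$\|\nabla f(\hat x)\|\le4Lr+4b+\|\bar a\|\le56b.\qquad\blacksquare$$

*Proof of Theorem 3.7.*

*Testing a point.* Let $x\in W$. Using only $\beta\le\theta/2$, the conditional mean of a Plain query at $x$ is within $4b$ of $\nabla f(x)$. By (4), the mean of $n$ such queries is within $5b$ of $\nabla f(x)$ with probability at least $0.9$. Proposition A.3 then gives an estimate within $15b$. We choose the number of repetitions so that all tests succeed except with probability $\theta^2$.

*Convex case.* By Proposition A.5, one of $O(\log(1/\theta))$ runs succeeds, except with probability $\theta^2$. The output with the smallest tested gradient then has $\|\nabla f\|\le86b\le\varepsilon/2$. Every output lies in $W$, so for the real process
$$\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2/4+3\theta^2\Lambda^2\le\varepsilon^2 .$$

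*Nonconvex case.* Start at $x^0$ and use steps of length $0.3\varepsilon/L$.

- Outside $W$, step along $-\nabla\hat f$ without communicating. By Proposition A.1(1), the descent slope is at least $4R/3$.
- Inside $W$, run a test. Stop if the estimate has norm at most $0.4\varepsilon$, since then $\|\nabla f\|\le\varepsilon/2$. Otherwise step against the estimate, with descent slope at least $0.3\varepsilon$.

Each step lowers $f$ by at least $0.045\varepsilon^2/L$. We may therefore cap the number of tests at $1+23\Delta L/\varepsilon^2$ and return the last tested point. The expectation is bounded as in the convex case.

*Cost.* A query to client $m$ costs $\tilde O(1/q_m)$ requests. So $n$ queries whose recipients each have law $\pi$ cost $\tilde O(\sum_{m\in S}\nu_m/q_m)$ in expectation. By the definition of $Q$,
$$\sum_{m\in S}\frac{Am}{M^2q_m}\le AQ(\theta)\sum_{m\in S}\frac1m=\tilde O\big(Q(\theta)\Lambda^2/\varepsilon^2\big).$$
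Census adds $P\sum_{m\in S}1/q_m$. Each run and each test consists of polylogarithmically many such groups of queries.

Under strict accounting, the server requests the stochastic gradients one at a time and forms the $Y_i$ itself. Levels are independent of recipients, so the cost is multiplied by $\tilde O(1+\sigma^2/\Lambda^2)$. ∎

### A.4 Proof of Theorem 3.8

Let $j>\theta'M$ attain the maximum in $Q(\theta')$.

**Part 1.** We give a smoothed version of the chain of Nemirovski (1994) to the $j$ least available clients. A radial piece handles distant points, as in Diakonikolas & Guzmán (2019).

Put $a=j\sqrt{\delta_2}/(2M)$, $n=\lfloor a^2/(16\varepsilon^2)\rfloor\ge1$ and $\rho=136n^2$. For a uniformly random orthonormal system $u_1,\dots,u_n$, define
$$\varphi(x)=\max\Big\{\max_{i\le n}\big(\langle u_i,x\rangle-4i\big),\ -4(n+1),\ 2\|x\|-\rho\Big\},$$
$$\tilde\varphi(x)=\min_y\big\{\varphi(y)+2\|y-x\|^2\big\}.$$
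The Moreau envelope $\tilde\varphi$ is convex, $2$-Lipschitz and $4$-smooth, and its gap at the origin is at most $4n$. The minimizer $y$ satisfies $\|y-x\|\le\frac12$ and $\nabla\tilde\varphi(x)\in\partial\varphi(y)$.

For $k\le n$, call $x$ *$k$-blind* if either $\|x\|>\rho+1$, or $|\langle u_i,x\rangle|<1$ for all $i\ge k$. On the unit ball around such a point, neither the constant piece nor any piece $i>k$ is active. So deleting the pieces $i>k$ does not change $\tilde\varphi$ near $x$.

At a $k$-blind point,
$$\nabla\tilde\varphi(x)=\sum_{i\ge1}p_iu_i+2p_0\frac y{\|y\|}$$
for a probability vector $p$ supported on the pieces active at $y$. An active piece $i$ has $\langle u_i,y\rangle\ge-4n$. If $p_0>0$, then $\|y\|\ge64n^2$. Hence

$$\|\nabla\tilde\varphi(x)\|^2\ge\frac1{n+1}-\frac{16n}{64n^2}\ge\frac1{4n}. \tag{11}$$

Let $s=4a/L$ and $x^0=0$. Give the clients $m\le j$ the objective $\frac12\sqrt{\delta_2}\,s\,\tilde\varphi(x/s)$. Give the other clients and the server the objective zero. Then $f(x)=as\,\tilde\varphi(x/s)$ is $L$-smooth, and its gap is at most $16na^2/L\le\Delta$. So all assumptions hold. By (11), $\|\nabla f(x)\|\ge2\varepsilon$ whenever $x/s$ is $n$-blind.

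Call a successful upload from a client $m\le j$ *informative*. Simulate the method, computing its $k$-th informative upload with the pieces $i>k$ deleted. In this simulation, every point broadcast or output after only $k-1$ informative uploads depends on the system only through $u_1,\dots,u_{k-1}$.

Given these vectors, $\mathbb E\langle u_i,x\rangle^2\le\|x\|^2/(d-n)$ for each $i\ge k$. The number of points is bounded independently of $d$. So for large $d$, Markov's inequality and a union bound show that, with probability at least $3/4$, all these points are $k$-blind after division by $s$, for every $k\le n$. On this event the simulation coincides with the real execution, by induction on $k$.

An $\varepsilon$-accurate output has $\|\nabla f\|\ge2\varepsilon$ with probability at most $1/4$. So the method receives at least $n$ informative uploads with probability at least $1/2$. Each request yields one with probability at most $q_j$. The expected number of requests is therefore at least
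$$\frac n{2q_j}\ge\frac{(j/M)^2\delta_2}{256\,q_j\varepsilon^2}.$$
This holds on average over the system, and hence for some fixed system.

**Part 2.** Take $d=1$, $x^0=0$ and $\hat f=f_0=Lx^2/2$. The clients $m\le j$ hold $\hat f\pm vx$ with a common unknown sign, where $v=4\varepsilon M/j\le\sqrt{\delta_2}$. The other clients hold $\hat f$. The noise is Gaussian with variance $\sigma^2$.

Then $f'(x)=Lx\pm4\varepsilon$, so an $\varepsilon$-accurate output identifies the sign with error probability at most $1/16$. The two transcript laws must therefore have relative entropy at least $\frac78\ln15>2$. Each request contributes at most $2q_jv^2/\sigma^2$. So the expected number of requests is at least $\sigma^2/(q_jv^2)=Q(\theta')\sigma^2/(16\varepsilon^2)$.

**Part 3.** This is the two-instance argument of Karimireddy et al. (2022). With $\hat f$ as in part 2, let $G$ clients answer according to $\hat f$, and let $B$ clients answer according to $\hat f+\sqrt{\delta_2}\,x$.

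The honest set may contain either none or $\min\{B,G\}$ of the latter clients. Both instances satisfy the assumptions and produce the same transcript law. Their derivatives differ everywhere by $\sqrt{\delta_2}\min\{B/G,1\}\ge\beta\sqrt{\delta_2}$. One of them therefore has $\mathbb E|f'(\hat x)|^2\ge\beta^2\delta_2/4$. ∎
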